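# Post-hoc Explanations Determine Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention weights and post-hoc explanations of the same prediction often disagree. For a single-layer, $K$-head classifier, Lopardo, Precioso and Garreau (2024) expressed LIME approximately in terms of attention. We ask the converse question: can attention be computed from LIME? We prove that, for almost every such classifier, the LIME explanations of one document at $2K+1$ bandwidths determine the net attention of every head on every word, as soon as the document has $2K+2$ distinct words. Net attention is the attention that a word receives in excess of the mask token. With fewer than $2K$ bandwidths, or at most $2K$ words, a continuum of attention patterns remains possible. We also prove a rigidity theorem that needs no genericity. If two classifiers with $m$ heads in total agree on the perturbations of one document, then every sufficiently spread, non-constant head has the same net attention as another head, up to scale, on all but $2m-2$ words.

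## 1. Introduction

| Bandwidths $r$, distinct words $d$ | Net attention patterns compatible with LIME |
|---|---|
| $r<2K$ or $d\le 2K$ | a continuum |
| $r\ge 2K$ and $d\ge 2K+1$ | finitely many |
| $r\ge 2K+1$ and $d\ge 2K+2$ | one, up to the order of the heads |

*Table 1. What the explanations of one document reveal about almost every $K$-head classifier. The first two rows hold for all distinct bandwidths, and the last for almost all bandwidths.*

The attention mechanism (Bahdanau et al., 2015; Vaswani et al., 2017) assigns weights to the words of a document from inside the network. LIME (Ribeiro et al., 2016) assigns weights from outside, by masking words and regressing the prediction on the masks. The two are usually treated as competing explanations.

Lopardo et al. (2024) compared them on a single-layer, multi-head classifier. They argued that post-hoc methods are more informative, since these methods see the values and the output layer, which attention ignores. Their analysis leaves open whether attention, in turn, contains something that LIME misses. One would expect so: LIME adds up the heads, multiplies attention by values, and keeps only a linear approximation of the result.

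We show that this information is lost at a single bandwidth and recovered when the bandwidth varies. Table 1 locates the transition to within one bandwidth and one word. The only part of attention left aside is the baseline attention of a head on the fully masked document.

These statements hold for almost every classifier. Since an adversary is free to pick an exceptional one, we also study arbitrary classifiers, using the perturbed predictions from which LIME is computed. Attention can then be altered without changing any of these predictions, but only in a restricted way that we quantify.

**Summary of the paper.** Section 2 introduces the model and net attention. Section 3 states the result on LIME coefficients (Theorem 3.1), and Section 4 the results on arbitrary classifiers (Theorems 4.1 and 4.2). Sections 5 and 6 discuss limitations and open questions. Complete proofs are in the Appendix.

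### 1.1. Related work

**Alternative attention.** Jain and Wallace (2019) found very different attention weights leading to nearly the same prediction. Wiegreffe and Pinter (2019) required such weights to come from a trained model. Brunner et al. (2020) showed that the output of a head on a long input does not determine its attention matrix. These works compare outputs on unperturbed inputs. We compare them on the masked versions of one input.

**Attention and post-hoc methods.** Mardaoui and Garreau (2021) identified the large-sample limit of LIME for text, which is the object studied here. We take our model from Lopardo et al. (2024), but do not use their approximation of this limit. Ethayarajh and Jurafsky (2021) proved that attention weights are not Shapley values. The closest positive result is due to Leemann et al. (2024). They recover a surrogate consisting of one softmax, without positional information, from its values on chosen token sequences.

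**Recovering attention from queries.** Bhattamishra et al. (2026) recover one head from queries at arbitrary real-valued embeddings. Kim and Kim (2026) recover any number of heads by interpolating a rational function of the number of copies of a token. Rational functions of the number of masked words play a related role in our proofs. Sarangi et al. (2026) identify attention blocks from designed probes, and Chen and Li (2025) learn a layer from its full outputs on random sign matrices. Our observer cannot choose embeddings or repeat tokens, and in Theorem 3.1 sees only regression coefficients. Precedents for reconstruction from such summaries are Chow (1961), for threshold functions, and Milli et al. (2019), for gradient explanations of ReLU networks.

**Tools.** It is known that a head computes a ratio of affine functions on Boolean inputs (Hsu and Xu, 2026; Viswanathan et al., 2026). Our passage from local to global uniqueness adapts the contact-locus and Hessian criteria for tensor decompositions (Chiantini and Ottaviani, 2012; Chiantini et al., 2014). The rigidity proof passes to top-degree terms, as in the subset-sum lower bound of Impagliazzo et al. (1999). It then combines the commutation relation behind the Lefschetz property of the Boolean lattice (Stanley, 1980; Proctor, 1982) with the rescaling of Barthe (1998) and Forster (2002). Sturmfels and Xu (2010) study the underlying algebra for general linear forms, whereas we need an explicit condition on given forms.

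## 2. The classifier on a masked document

### 2.1. General description

Fix a document $\xi$ whose distinct words are $1,\dots,d$, with $d\ge2$. Repetitions are allowed. Word $j$ at position $t$ has embedding $e_t=w_j+W_p(t)\in\mathbb R^{d_e}$. Masking replaces it by $e_{h,t}=h+W_p(t)$. The `[CLS]` and padding positions are never perturbed.

Only the query $q^{(i)}$ of `[CLS]` is used, so head $i$ acts through two vectors,
$$\kappa_i=(W_k^{(i)})^\top q^{(i)}/\sqrt{d_{\rm att}},\qquad \omega_i=(W_\ell^{(i)}W_v^{(i)})^\top/K .$$
For this head, set $g_t=\exp\langle\kappa_i,e_t\rangle$, $v_t=\langle\omega_i,e_t\rangle$ and $Z=\sum_tg_t$. Define $g_{h,t}$ and $v_{h,t}$ in the same way from $e_{h,t}$. The head gives attention $\alpha_{ij}=\sum_{t:\xi_t=j}g_t/Z$ to word $j$ and outputs $f_i=\sum_tg_tv_t/Z$. The prediction is $c=\sum_if_i$.

### 2.2. Net attention

A mask is a vector $y\in\{0,1\}^d$, where $y_j=1$ means that every occurrence of word $j$ is masked. We write $s=|y|=\sum_jy_j$. Set
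$$\delta_{ij}=\frac1Z\sum_{t:\xi_t=j}(g_t-g_{h,t}),\qquad a_{ij}=\frac1Z\sum_{t:\xi_t=j}\big[g_{h,t}(v_{h,t}-f_i)-g_t(v_t-f_i)\big]. \tag{1}$$
Since $\sum_tg_t(v_t-f_i)=0$, the prediction on the masked document is exactly
$$F_\theta(y)=c+\sum_{i=1}^K\frac{A_i(y)}{B_i(y)},\qquad A_i(y)=a_i\cdot y,\qquad B_i(y)=1-\delta_i\cdot y . \tag{2}$$
Here $\theta=(c,\theta_1,\dots,\theta_K)$ and $\theta_i=(a_i,\delta_i)$. The parameter $\theta$ belongs to the open convex set $\Theta_K\subset\mathbb R^{2Kd+1}$ on which every $B_i$ is positive at every mask.

We call $\delta_{ij}$ the **net attention** of head $i$ on word $j$. Let $\bar\alpha_{ij}$ be the attention received by the same positions in the fully masked document. Then
$$\alpha_{ij}=\delta_{ij}+\Big(1-\sum_l\delta_{il}\Big)\bar\alpha_{ij}. \tag{3}$$
Thus net attention gives ordinary attention once the baseline $\bar\alpha_i$ is known, and this baseline involves no word embedding. If masked positions are instead dropped from the softmax, then $g_{h,t}=0$ and $\delta_{ij}=\alpha_{ij}$. Our theorems concern Eq. (2), so they cover both conventions.

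**Lemma 2.1 (From weights to parameters).** *Assume that $d_e\ge2K$. The map from the network weights, embeddings included, to $\theta$ is a submersion outside a closed null set. For every $c$, its image contains a neighborhood of $(c,0,\dots,0)$.*

The proof is in Appendix A. When $d_e\ge 2K$, a statement valid for almost every $\theta$ therefore holds for almost every network. Moreover, for almost every network, every small change of $\theta$ is realized by a change of weights.

## 3. From LIME coefficients to attention

### 3.1. Limit explanations

LIME draws $s$ uniformly in $[d]=\{1,\dots,d\}$, and then a uniform mask with $|y|=s$. We call the set of these masks slice $s$, and write $\mathbb E_s$ for the average over it. At bandwidth $\nu>0$, a mask has weight
$$\pi_\nu(s)=\exp\big(-D_s^2/(2\nu^2)\big),\qquad D_s=1-\sqrt{1-s/d},$$
where $D_s$ is the cosine distance. With a fixed ridge penalty, the output of LIME converges, as the number of samples grows, to
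$$\beta^\nu(\theta)=\operatorname*{arg\,min}_{\beta\in\mathbb R^{d+1}}\ \sum_{s=1}^d\pi_\nu(s)\,\mathbb E_s\Big[\Big(F_\theta(y)-\beta_0-\sum_j\beta_j(1-y_j)\Big)^2\Big] \tag{4}$$
(Mardaoui and Garreau, 2021). We call this vector, intercept included, the explanation at bandwidth $\nu$.

### 3.2. The number of bandwidths needed

**Theorem 3.1 (LIME determines attention).** *Fix distinct bandwidths $\nu_1,\dots,\nu_r$. Let $\mathcal C(\theta)$ be the set of all $\theta'\in\Theta_K$ having the same explanations as $\theta$ at these bandwidths. For Lebesgue-almost every $\theta\in\Theta_K$, the following hold.*

*(a) If $r<2K$ or $d\le2K$, then $\mathcal C(\theta)$ contains a smooth curve through $\theta$ along which $(\delta_1,\dots,\delta_K)$ has non-zero derivative.*

*(b) If $r\ge2K$ and $d\ge2K+1$, then $\mathcal C(\theta)$ is finite.*

*(c) Let $r\ge2K$ and $d\ge2K+2$. For all but finitely many $\nu>0$, every $\theta'\in\mathcal C(\theta)$ with $\beta^\nu(\theta')=\beta^\nu(\theta)$ is obtained from $\theta$ by permuting the heads.*

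The exceptional bandwidths in (c) may depend on $\theta$. By Fubini's theorem, almost every choice of $2K+1$ bandwidths identifies almost every $\theta$.

**Corollary 3.2 (Finitely many samples).** *Let $d\geq 2K+2$, and let $\Theta_0\subset\Theta_K$ be compact. For almost every choice of $2K+1$ bandwidths and almost every $\theta\in\Theta_0$, the following holds. Run LIME with $n$ samples at each bandwidth, and let $\hat\theta_n\in\Theta_0$ minimize the Euclidean distance between its explanations and the observed ones. Then $\hat\theta_n$ is at distance $O_P(n^{-1/2})$ from $\theta$, up to a permutation of the heads.*

Both results are proved in Appendix B. Three points deserve comment.

(i) **The alternative $\theta'$ is arbitrary.** It may be degenerate or far from $\theta$. It may also have fewer heads, since we can pad it with heads satisfying $a_i=0$.

(ii) **The number of bandwidths does not depend on the length of the document.** In the dimensions used by Lopardo et al. (2024), namely $K=6$, $d=71$ and $d_e=128$, thirteen bandwidths suffice and eleven do not.

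(iii) **One explanation is not enough, even for one head.** This is part (a) with $r=1$. Disagreement between attention and a single run of LIME is therefore compatible with LIME, taken across bandwidths, containing all of the net attention.

## 4. From perturbed predictions to attention

We now drop genericity. An explainer based on masking sees only $F_\theta$, so we ask how much the attention of two classifiers with the same $F_\theta$ can differ. Uniqueness of partial fractions does not answer this question, because it fails on the cube. For all affine $A$ and positive affine $B$, and all $\varepsilon>0$,
$$\frac AB+\frac A{B+\varepsilon}=\frac A{B+\varepsilon y_1}+\frac A{B+\varepsilon(1-y_1)}. \tag{5}$$
The four heads in this identity are close to one another, in the following sense.

Two heads with denominators $B$ and $B'$ are **$n$-twins** if we can fix the values of at most $n$ coordinates of $y$ so that $B'/B$ becomes constant. In that case there is $\lambda>0$ such that $\delta'_j=\lambda\delta_j$ for every other word $j$. We write $\|\cdot\|_0$ for the number of non-zero coordinates.

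**Theorem 4.1 (Rigidity of attention).** *Consider two classifiers with $m$ heads in total that agree on every mask with $|y|\le m$. Then they agree on every mask. Moreover, each head with $a_i\ne0$ and $\|\delta_i\|_0\ge4m-2$ is a $(2m-2)$-twin of one of the other $m-1$ heads.*

Explicit conditions on one of the two classifiers turn this into exact identification.

**Theorem 4.2 (No alternative attention).** *Let $\theta\in\Theta_K$ satisfy the following conditions.*

*(H1) For all $i$, $\|\delta_i\|_0\ge8K$. For all $i\ne l$ and $\lambda>0$, $\|\delta_i-\lambda\delta_l\|_0\ge8K$.*

*(H2) No $A_i/B_i$ can be made constant by fixing two coordinates of $y$.*

*Then any classifier with at most $K$ heads that agrees with $F_\theta$ on the masks with $|y|\le2K$ has exactly $K$ heads, and its parameter is $\theta$ up to their order.*

The proofs are in Appendix D. Conditions (H1) and (H2) can be checked on a given network, and they hold almost everywhere when $d>8K$.

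The following examples show the role of the hypotheses. After normalizing the denominators, each can be taken with $a_i$ and $\delta_i$ arbitrarily small, so Lemma 2.1 realizes it by networks.

(i) **A threshold linear in $m$ is necessary.** For $0<\varepsilon<1/d$, the functions $s/(1+i\varepsilon s)$, $i\in[d]$, form a basis of the functions of $s\in[d]$, by the Cauchy determinant. Viswanathan et al. (2026) use the same interpolation. Hence one head proportional to $s/(1-\varepsilon s)$, with positive net attention on every word, equals a sum of $d$ heads with negative net attention on every word. Here $m=d+1$, so the pair $(4m-2,\,2m-2)$ in Theorem 4.1 cannot be replaced by $(m-1,\,m-2)$.

(ii) **The number of exceptional words grows with $m$, however long the document.** Let $t=y_1+\dots+y_n$. For small $\varepsilon>0$,
$$\sum_{S\subseteq\{0,\dots,n\}}\frac{(-1)^{|S|}A}{B+\varepsilon\sum_{k\in S}(t-k)}=0,$$
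because the terms indexed by $S$ and $S\triangle\{t\}$ cancel. There are $O(n^3)$ distinct denominators. If $B$ depends on more than $2n$ words, none of the others is an $(n-1)$-twin of $B$.

(iii) **Separation of the heads and (H2) are both needed, for every large $d$.** The first claim follows from Eq. (5). The second follows from the identity
$$\frac{y_1-y_2}{B}=\frac{y_1-y_2}{B+\varepsilon(1-y_1-y_2)}.$$

## 5. Limitations

Our model has one layer and a linear output, and LIME is applied to its real-valued score. We identify net attention, and make no claim about the baseline in Eq. (3).

The results concern the information contained in explanations. We give no efficient algorithm and report no experiments. The constant in Corollary 3.2 depends on the model and the bandwidths, and we expect it to be very large when heads are similar. Section 4 assumes exact agreement.

When $r=2K$ or $d=2K+1$ in Theorem 3.1(b), we prove finiteness without deciding uniqueness. We also do not know whether exceptional bandwidths can be avoided in part (c), apart from those already used. For very long documents, the best number of exceptional words in Theorem 4.1 lies between the orders $m^{1/3}$ and $m$.

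## 6. Conclusion and future work

For almost every single-layer classifier, about $2K$ LIME explanations of one document determine the net attention of all $K$ heads. This gives an exact meaning to the view that post-hoc explanations contain more than attention does. For heads that are spread, separated and non-degenerate, no alternative with as many heads survives the masking of $2K$ words. Natural next steps are a version of Theorem 4.1 for approximate agreement, and the case of two layers, where masking also changes the queries.

## References

- Bahdanau, D., Cho, K., and Bengio, Y. Neural machine translation by jointly learning to align and translate. *ICLR*, 2015.
- Barthe, F. On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.*, 1998.
- Bhattamishra, S., Shah, K., Hahn, M., and Kanade, V. Provably learning attention with queries. arXiv:2601.16873, 2026.
- Brunner, G., et al. On identifiability in transformers. *ICLR*, 2020.
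- Chen, S. and Li, Y. Provably learning a multi-head attention layer. *STOC*, 2025.
- Chiantini, L. and Ottaviani, G. On generic identifiability of 3-tensors of small rank. *SIAM J. Matrix Anal. Appl.*, 2012.
- Chiantini, L., Ottaviani, G., and Vannieuwenhoven, N. An algorithm for generic and low-rank specific identifiability of complex tensors. *SIAM J. Matrix Anal. Appl.*, 2014.
- Chow, C. K. On the characterization of threshold functions. *Symp. Switching Circuit Theory and Logical Design*, 1961.
- van den Dries, L. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- Ethayarajh, K. and Jurafsky, D. Attention flows are Shapley value explanations. *ACL*, 2021.
- Forster, J. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*, 2002.
- Hsu, D. and Xu, M. Attention-based representations for multi-task computation. arXiv:2608.04243, 2026.
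- Impagliazzo, R., Pudlák, P., and Sgall, J. Lower bounds for the polynomial calculus and the Gröbner basis algorithm. *Comput. Complexity*, 1999.
- Jain, S. and Wallace, B. C. Attention is not explanation. *NAACL*, 2019.
- Kim, S. and Kim, I. Provably learning multi-head attention with queries. arXiv:2608.03294, 2026.
- Leemann, T., Fastowski, A., Pfeiffer, F., and Kasneci, G. Attention mechanisms don't learn additive models: Rethinking feature importance for transformers. *TMLR*, 2024.
- Lopardo, G., Precioso, F., and Garreau, D. Attention meets post-hoc interpretability: A mathematical perspective. *ICML*, 2024.
- Mardaoui, D. and Garreau, D. An analysis of LIME for text data. *AISTATS*, 2021.
- Milli, S., Schmidt, L., Dragan, A. D., and Hardt, M. Model reconstruction from model explanations. *Conf. on Fairness, Accountability, and Transparency*, 2019.
- Pólya, G. and Szegő, G. *Problems and Theorems in Analysis II*. Springer, 1976.
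- Proctor, R. A. Representations of $\mathfrak{sl}(2,\mathbb C)$ on posets and the Sperner property. *SIAM J. Algebraic Discrete Methods*, 1982.
- Ribeiro, M. T., Singh, S., and Guestrin, C. "Why should I trust you?": Explaining the predictions of any classifier. *KDD*, 2016.
- Sarangi, S., Sverdlov, Y., Dayan, A., Maron, H., and Dym, N. Finite probes suffice: Identifiability and universality for weight-space learning. arXiv:2609.33901, 2026.
- Stanley, R. P. Weyl groups, the hard Lefschetz theorem, and the Sperner property. *SIAM J. Algebraic Discrete Methods*, 1980.
- Sturmfels, B. and Xu, Z. Sagbi bases of Cox–Nagata rings. *J. Eur. Math. Soc.*, 2010.
- Vaswani, A., et al. Attention is all you need. *NeurIPS*, 2017.
- Viswanathan, K., Dimitrov, P., Rocca, S., and Sirikonda, S. Formally verified autoresearch for analyzing the expressivity of multi-head attention. arXiv:2610.25341, 2026.
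- Wiegreffe, S. and Pinter, Y. Attention is not not explanation. *EMNLP*, 2019.

# Appendix

**Organization of the Appendix.** Appendix A proves Lemma 2.1. Appendix B proves the results of Section 3, using a uniqueness statement established in Appendix C. Appendix D proves the results of Section 4, using the algebraic lemmas of Appendix E. Appendices D and E can be read independently of the others.

## A. Proof of Lemma 2.1

Choose weights for which the $2K$ vectors $\kappa_i,\omega_i$ are linearly independent and $w_j=h$ for all $j\in[d]$. Then all $a_i$ and $\delta_i$ vanish.

Move each $w_j$ by $\eta_j$. By Eq. (1), at first order, $\delta_{ij}$ changes by $\alpha_{ij}\langle\kappa_i,\eta_j\rangle$, and $a_{ij}$ changes by $-\alpha_{ij}\langle\omega_i,\eta_j\rangle$ plus a multiple of $\langle\kappa_i,\eta_j\rangle$. The variations of $Z$ and $f_i$ do not contribute, because they multiply vanishing factors. Since $\alpha_{ij}>0$, every first-order change of $(\theta_1,\dots,\theta_K)$ is attained.

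Next, take $\zeta$ with $\langle\kappa_i,\zeta\rangle=0$ and $\langle\omega_i,\zeta\rangle=1$ for all $i$. Translating $h$ and all the $w_j$ by $\tau\zeta$ keeps every $\theta_i$ equal to zero, and adds a fixed positive multiple of $\tau$ to $c$. The map is therefore a submersion at some preimage of $(c,0,\dots,0)$, for every $c$. It is real analytic, so its critical set is closed and null. ∎

## B. Proof of Theorem 3.1

**Preliminaries.** Let $\mathcal A$ be the space of affine functions of $y$. A linear form $U=u\cdot y$ is *balanced* if $\sum_ju_j=0$. Every element of $\mathcal A$ is uniquely of the form $\lambda+\mu s+U$ with $U$ balanced.

On slice $s$, a product of $k$ distinct coordinates has mean
$$p_k=\frac{s(s-1)\cdots(s-k+1)}{d(d-1)\cdots(d-k+1)}.$$
Put $\gamma_s=p_1-p_2=s(d-s)/(d(d-1))$. For balanced $U,V,W$ with coefficient vectors $u,v,w$, expanding the products gives
$$\mathbb E_s[U]=0,\qquad \mathbb E_s[UV]=\gamma_s\langle u,v\rangle,\qquad \mathbb E_s[UVW]=\gamma_s\frac{d-2s}{d-2}\sum_ju_jv_jw_j. \tag{6}$$
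The coefficient in the last formula, which requires $d\geq3$, is $p_1-3p_2+2p_3$.

The non-zero masks affinely span $\mathbb R^d$. By the normal equations of Eq. (4), $\beta^\nu(\theta)$ is thus the image, under an invertible linear map independent of $\theta$, of the functional
$$X\in\mathcal A\ \longmapsto\ \sum_{s=1}^d\pi_\nu(s)\,\mathbb E_s[XF_\theta]. \tag{7}$$

We use Descartes' rule of signs for exponential sums (Pólya and Szegő, 1976, Part V, Chapter 1). Since $D_s^2$ is strictly increasing, it reads as follows.

> **Rule of signs.** If a non-zero real sequence $(z_s)_{s\in[d]}$ has at most $k$ sign changes, zeros being ignored, then $\sum_sz_s\pi_\nu(s)=0$ for at most $k$ values of $\nu>0$.

A property is *generic* if it holds outside the zero set of a non-zero polynomial in $\theta$. If a matrix whose entries are rational functions defined on $\Theta_K$ has rank at least $k$ at one point, then it has rank at least $k$ generically.

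We also use standard facts about semialgebraic sets (van den Dries, 1998, Chapters 3, 4, 6 and 7):

- Such a set is null if its interior is empty, and finite if it is discrete.
- Semialgebraic maps do not increase dimension.
- A semialgebraic family of non-empty sets, indexed by an open set, has a semialgebraic selection, which is $C^2$ on a dense open subset.

Let $\Lambda(\theta)=(\beta^{\nu_1}(\theta),\dots,\beta^{\nu_r}(\theta))$, a rational map. We write a tangent vector to $\Theta_K$ as $v=(\dot c,(X_i,Y_i)_i)$, where $X_i=\dot a_i\cdot y$ and $Y_i=\dot\delta_i\cdot y$. The derivative of $F_\theta$ along $v$ is
$$G_v=\dot c+\sum_i\Big(\frac{X_i}{B_i}+\frac{A_iY_i}{B_i^2}\Big). \tag{8}$$

Ranks will be computed at the point $\theta^\circ$ given by $c=0$, $A_i=s$ and $B_i=1+is$. Decompose $X_i=\lambda_is+u_i\cdot y$ and $Y_i=\mu_is+u_i'\cdot y$, where the second terms are balanced. At $\theta^\circ$, for every balanced $W=w\cdot y$, Eq. (6) yields
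$$\mathbb E_s[WG_v]=\gamma_s\sum_i\Big(\frac{\langle w,u_i\rangle}{B_i}+\frac{s\langle w,u'_i\rangle}{B_i^2}\Big),\qquad \mathbb E_s[G_v]=\dot c+\sum_i\Big(\frac{\lambda_is}{B_i}+\frac{\mu_is^2}{B_i^2}\Big). \tag{9}$$
The $2K$ rational functions $1/B_i$ and $s/B_i^2$ are linearly independent, as their poles show.

**Lemma B.1 (Local identification).** *If $r\ge2K$ and $d\ge2K+1$, then $\mathrm d\Lambda$ is injective at $\theta^\circ$, and hence generically.*

*Proof.* Let $v$ be in the kernel. Then $\sum_s\pi_{\nu_k}(s)\mathbb E_s[XG_v]=0$ for all $X\in\mathcal A$ and $k\in[r]$.

The first expression in Eq. (9) is $\gamma_sR(s)/\prod_iB_i^2$ with $\deg R\le2K-1$. It has at most $2K-1$ sign changes, so it vanishes on $[d]$ by the rule of signs. Thus $R$ has $d-1\ge2K$ roots and is zero. Since $W$ is arbitrary, $u_i=u'_i=0$ for all $i$.

The second expression is $R(s)/\prod_iB_i^2$ for another polynomial $R$, with $\deg R\le2K$. Suppose that $R\ne0$. Take $X=s-s_0$ if $R$ has a real root $s_0$, and $X=1$ otherwise. In both cases $XR$ has at most $2K-1$ sign changes. It also has at most $2K<d$ distinct real roots, so it does not vanish on all of $[d]$. This contradicts the rule of signs. Hence $R=0$. Evaluating at $s=0$ gives $\dot c=0$, and then $\lambda_i=\mu_i=0$. ∎

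**Proof of (a).** Put $\rho=\min(r,d-1)<2K$ and $k=\min(K,\rho)$.

The test functions $\pi_{\nu_l}(s)X$ in Eq. (7) span a space of dimension at most $\rho(d-1)+d$. Indeed, balanced forms make up a space of dimension $d-1$ and vanish on slice $d$, while the functions of $s$ alone make up a space of dimension $d$. Therefore
$$\operatorname{rank}\mathrm d\Lambda\le\rho(d-1)+d .$$

Let $\mathrm d_0\Lambda$ be the restriction of $\mathrm d\Lambda$ to the vectors with all $Y_i=0$. At $\theta^\circ$, it is injective on those for which $X_1,\dots,X_k$ are balanced and the other $X_i$ vanish. To see this, note that the first expression in Eq. (9) becomes $\gamma_sR(s)/\prod_{i\le k}B_i$ with $\deg R\le k-1<\rho$. For a vector in the kernel, the rule of signs gives $X_1=\dots=X_k=0$, and then $\dot c=0$. Hence, generically,
$$\operatorname{rank}\mathrm d_0\Lambda\ge k(d-1)+1 .$$

Since $\rho-k+1\le K$, we obtain
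$$\dim\ker\mathrm d\Lambda-\dim\ker\mathrm d_0\Lambda\ \ge\ Kd-(\rho-k+1)(d-1)\ \ge\ K .$$
Some vector of $\ker\mathrm d\Lambda$ therefore changes the net attention. Near a generic $\theta$, the rank of $\mathrm d\Lambda$ is constant, so $\mathcal C(\theta)$ is locally a manifold with tangent space $\ker\mathrm d\Lambda$. This gives the required curve. ∎

**Proof of (b).** Let $N=2Kd+1$, and let $\Sigma$ be the set where $\mathrm d\Lambda$ is not injective. By Lemma B.1, $\dim\Lambda(\Sigma)\le\dim\Sigma<N$, whereas the image of every open ball in $\Theta_K$ has dimension $N$. Thus $\Lambda^{-1}(\Lambda(\Sigma))$ has empty interior and is null. For $\theta$ outside this set, $\mathrm d\Lambda$ is injective at every point of $\mathcal C(\theta)$. So $\mathcal C(\theta)$ is discrete, and hence finite. ∎

**Reduction of (c) to a projection.** For a function $G$ on the non-zero masks, define $\Pi G$ by projecting $G$ orthogonally, on each slice, onto the restrictions of affine functions. The main step is the following statement, proved in Appendix C.

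**Proposition B.2 (Global identification).** *Let $d\ge2K+2$. For almost every $\theta\in\Theta_K$, each $\theta'\in\Theta_K$ with $\Pi F_{\theta'}=\Pi F_\theta$ is obtained from $\theta$ by permuting the heads.*

**Proof of (c).** Take $\theta$ satisfying (b) and Proposition B.2. Let $\theta'\in\mathcal C(\theta)$ not be a permutation of $\theta$. Then $\Pi(F_{\theta'}-F_\theta)\neq0$, so for some $X\in\mathcal A$ the sequence $\mathbb E_s[X(F_{\theta'}-F_\theta)]$ is non-zero. By Eq. (7) and the rule of signs, $\beta^\nu(\theta')=\beta^\nu(\theta)$ for at most $d-1$ values of $\nu$. There are finitely many such $\theta'$. ∎

**Proof of Corollary 3.2.** Let $\Lambda$ collect the $2K+1$ explanations. By Theorem 3.1 and Lemma B.1, we may assume that its fiber through $\theta$ is the set $O$ of permutations of $\theta$, and that $\mathrm d\Lambda$ is injective on $O$. There is then a constant $C$ with
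$$\operatorname{dist}(\theta',O)\le C\|\Lambda(\theta')-\Lambda(\theta)\|\qquad\text{for all }\theta'\in\Theta_0 .$$
This follows from injectivity of the differential near $O$, and from compactness elsewhere.

After division by $n$, the empirical normal equations have coefficients that are averages of bounded i.i.d. variables, up to an $O(1/n)$ ridge term. Their limit is invertible. Hence the observed explanations satisfy $\|\hat\Lambda_n-\Lambda(\theta)\|=O_P(n^{-1/2})$. Finally, $\|\Lambda(\hat\theta_n)-\Lambda(\theta)\|\le2\|\hat\Lambda_n-\Lambda(\theta)\|$ by definition of $\hat\theta_n$. ∎

## C. Proof of Proposition B.2

**Sketch of the proof.** The functions $\Pi F_\theta$ locally form a manifold. We show that the kernel of its second fundamental form is spanned by the constants and the $K$ projected heads. This kernel does not depend on the parametrization, which forces any second decomposition to consist of the same projected heads. It then suffices to identify a single head from its projection.

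**Notation.** Put $\phi(\theta_i)=\Pi(A_i/B_i)$ and $\Phi(\theta)=\Pi F_\theta=c+\sum_i\phi(\theta_i)$. Let $\mathcal T(\theta)$ be the image of $\mathrm d\Phi(\theta)$. Every affine function is a linear form plus a multiple of $B_i$. So Eq. (8) gives
$$\Pi(X/B_i)\in\mathcal T(\theta)\quad\text{and}\quad\Pi(A_iX/B_i^2)\in\mathcal T(\theta)\qquad\text{for all }X\in\mathcal A. \tag{10}$$
Since $\Lambda$ is a linear function of $\Phi$, Lemma B.1 shows that $\mathrm d\Phi$ is injective at $\theta^\circ$ and generically.

The projection $\Pi$ commutes with multiplication by functions of $s$. It acts as the identity on slices $1$, $d-1$ and $d$, each of which is affinely independent. For balanced $U$ and $V$, Eq. (6) gives
$$\Pi(UV)=\gamma_s\langle u,v\rangle+\frac{d-2s}{d-2}\sum_j\Big(u_jv_j-\frac{\langle u,v\rangle}d\Big)y_j . \tag{11}$$
In particular, $\Pi(XY)\in\mathcal A+s\mathcal A$ for all $X,Y\in\mathcal A$.

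**Lemma C.1 (One head).** *Let $d\ge3$. For generic $\theta_1$ and arbitrary $\theta_1'$, if $\phi(\theta_1')-\phi(\theta_1)$ is constant, then $\theta'_1=\theta_1$.*

*Proof.* Consider the linear system $A_1B'=A'B_1$ on slices $1,d-1,d$, in the unknowns $A',B'\in\mathcal A$. The pair $(A_1,B_1)$ is always a solution. We show that the solution space is a line when $A_1=s$ and $B_1=1$. It is then a line generically.

Let $a'_j,b'_j$ be the linear coefficients of $A',B'$. Slice $1$ gives $a'_j-a'_l=b'_j-b'_l$, and slice $d-1$ gives $a'_j-a'_l=(d-1)(b'_j-b'_l)$. So $A'$ and $B'$ depend only on $s$. The polynomial $sB'(s)-A'(s)$ has degree at most two and three roots, so it vanishes. Thus $(A',B')$ is a multiple of $(s,1)$.

Now suppose that $\phi(\theta_1)=\phi(\theta_1')+\lambda$. Then $(A_1'+\lambda B_1',B_1')$ solves the system, so it is a multiple of $(A_1,B_1)$. Evaluating at $y=0$ shows that the multiple is $1$ and that $\lambda=0$. ∎

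This proves the proposition for $K=1$. From now on $K\ge2$, so $d\ge6$. Fix a balanced form $L=x\cdot y$ whose coefficients are pairwise distinct.

**Lemma C.2 (Non-degeneracy).** *For generic $\theta$ and every $i$:*

*(i) $\Pi(A_i^3/B_i^3)\notin\mathcal T(\theta)$;*

*(ii) if a linear form $X$ satisfies $\Pi(XL/B_i^2)\in\mathcal T(\theta)$, then $X\in\mathbb RA_i$.*

*Proof.* By symmetry, take $i=1$. Generically $A_1$ is not balanced. By Eq. (10), claim (ii) then reduces to
$$\Pi(UL/B_1^2)\notin\mathcal T(\theta)\quad\text{for every balanced }U\ne0. \tag{12}$$
Together with injectivity of $\mathrm d\Phi$, each of (i) and (12) says that a matrix rational in $\theta$ has full column rank. It suffices to verify each at one point.

*Claim (i) holds at $\theta^\circ$.* Otherwise, averaging over slices, $s^3/B_1^3$ would agree on $[d]$ with a function of the second type in Eq. (9). Their difference has denominator $B_1\prod_iB_i^2$ and a numerator of degree at most $2K+1<d$. It would therefore vanish identically, although it has a triple pole at $s=-1$.

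*Claim (12) holds near $\theta^\circ$.* Write $B=1+s$, and let $\theta^\varepsilon$ be obtained from $\theta^\circ$ by replacing $B_1$ with $B_\varepsilon=B-\varepsilon L$. By Eq. (11), we can write $\Pi(UL)=sP_1+BP_2$, where $P_1,P_2\in\mathcal A$ depend linearly on $U$. Put $H=UL-\Pi(UL)$. Then
$$UL=H+sP_1+B_\varepsilon P_2+\varepsilon LP_2 .$$
Use Eq. (10) and the identity $\Pi(H/B^2)=0$. Modulo $\mathcal T(\theta^\varepsilon)$, we get
$$\frac1\varepsilon\,\Pi\Big(\frac{UL}{B_\varepsilon^2}\Big)\equiv\frac1\varepsilon\,\Pi\Big(\frac{H+\varepsilon LP_2}{B_\varepsilon^2}\Big)=\mathcal R(U)+O(\varepsilon\|u\|),\qquad \mathcal R(U)=\Pi\Big(\frac{2HL}{B^3}+\frac{LP_2}{B^2}\Big).$$
Full column rank is an open condition. Hence (12) holds at $\theta^\varepsilon$ for small $\varepsilon\ne0$, provided that $\mathcal R(U)\in\mathcal T(\theta^\circ)$ implies $U=0$.

Assume then that $\mathcal R(U)\in\mathcal T(\theta^\circ)$. Since $\Pi(LP_2)\in s\mathcal A+B\mathcal A$, Eq. (10) gives $\Pi(LP_2/B^2)\in\mathcal T(\theta^\circ)$. Thus $\Pi(HL/B^3)\in\mathcal T(\theta^\circ)$. Multiply by $U$ and average over slice $s$. As $\mathbb E_s[HUL]=\mathbb E_s[H^2]$, Eq. (9) provides constants $\lambda_i,\mu_i$ with
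$$\frac{\mathbb E_s[H^2]}{B^3}=\gamma_s\sum_i\Big(\frac{\lambda_i}{B_i}+\frac{\mu_is}{B_i^2}\Big),\qquad s\in[d]. \tag{13}$$

By Eq. (11), $H$ is a polynomial of degree at most two in $y$ that vanishes at $y=0$. It also vanishes on slices $1$, $d-1$ and $d$. The formula for $p_k$ shows that $\mathbb E_s[H^2]$ is a polynomial of degree at most four in $s$. Therefore, for some constant $\chi$,
$$\mathbb E_s[H^2]=\chi\,\gamma_s\,(s-1)(d-1-s).$$
Divide Eq. (13) by $\gamma_s$. The difference of the two sides has denominator $B_1\prod_iB_i^2$ and a numerator of degree at most $2K$. It vanishes at $d-1\ge2K+1$ points, hence identically. The triple pole at $s=-1$ forces $\chi=0$, and so $H=0$.

In particular, $UL$ agrees with an affine function on slice $2$. For distinct $j,k,l,m$, take its alternating sum over the masks $\{j,l\},\{j,m\},\{k,m\},\{k,l\}$. This gives
$$(u_j-u_k)(x_l-x_m)+(x_j-x_k)(u_l-u_m)=0 .$$
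The slopes $\sigma_{jk}=(u_j-u_k)/(x_j-x_k)$ thus satisfy $\sigma_{jk}=-\sigma_{lm}$ for disjoint pairs. Following the odd cycle $12,34,15,23,45,12$ gives $\sigma_{12}=0$, and the same argument applies to every pair. So $u$ is constant, and it is zero because $U$ is balanced. ∎

Call $\theta$ *good* if $\mathrm d\Phi(\theta)$ is injective, Lemma C.2 holds at $\theta$, and Lemma C.1 holds at each $\theta_i$. Good points contain a dense open set. Define
$$\mathcal N(\theta)=\{v:\ \mathrm d^2\Phi(\theta)(v,v')\in\mathcal T(\theta)\text{ for all }v'\},\qquad \mathcal W(\theta)=\operatorname{span}\{1,\phi(\theta_1),\dots,\phi(\theta_K)\}.$$

**Lemma C.3 (Kernel of the second fundamental form).** *At a good point, $\mathrm d\Phi(\mathcal N)=\mathcal W$, and this space has dimension $K+1$.*

*Proof.* Differentiating Eq. (8) gives
$$\mathrm d^2\Phi(v,v')=\sum_i\Pi\Big(\frac{X_iY_i'+X_i'Y_i}{B_i^2}+\frac{2A_iY_iY'_i}{B_i^3}\Big).$$
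Let $v\in\mathcal N$, and test it against three vectors $v'$ supported on head $i$.

- The choice $(X'_i,Y'_i)=(L,0)$ gives $Y_i=\tau A_i$ for some $\tau$, by Lemma C.2(ii).
- The choice $(0,A_i)$ then gives $\tau=0$, by Eq. (10) and Lemma C.2(i).
- The choice $(0,L)$ finally gives $X_i\in\mathbb RA_i$, by Lemma C.2(ii).

Conversely, Eq. (10) shows that every $v$ with $Y_i=0$ and $X_i\in\mathbb RA_i$ for all $i$ belongs to $\mathcal N$. These vectors form a space of dimension $K+1$, which $\mathrm d\Phi$ maps injectively onto $\mathcal W$. ∎

**End of the proof.** The set of $\theta$ violating the proposition is semialgebraic. Suppose that it is not null. By semialgebraic selection, there are a non-empty open set $\Omega$ of good points and a $C^2$ map $\psi:\Omega\to\Theta_K$ such that $\Phi\circ\psi=\Phi$ and $\psi(\theta)$ is never a permutation of $\theta$.

Since $\mathrm d\Phi(\psi(\theta))\,\mathrm d\psi=\mathrm d\Phi(\theta)$ is injective, $\psi$ is a local diffeomorphism and $\mathcal T(\psi(\theta))=\mathcal T(\theta)$. After shrinking $\Omega$, every $\psi(\theta)$ is good. A second differentiation gives
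$$\mathrm d^2\Phi(\theta)(v,v')\equiv\mathrm d^2\Phi(\psi(\theta))(\mathrm d\psi\,v,\mathrm d\psi\,v')\pmod{\mathcal T(\theta)} .$$
So $\mathrm d\psi$ maps $\mathcal N(\theta)$ onto $\mathcal N(\psi(\theta))$, and Lemma C.3 yields $\mathcal W(\psi(\theta))=\mathcal W(\theta)$. Writing $\psi_k(\theta)$ for head $k$ of $\psi(\theta)$, we obtain
$$\phi(\psi_k(\theta))=\mu_{k0}(\theta)+\sum_{i=1}^K\mu_{ki}(\theta)\,\phi(\theta_i). \tag{14}$$
The coefficients are $C^1$, and the matrix $(\mu_{ki})_{k,i\in[K]}$ is invertible.

Differentiate Eq. (14) at a point $\theta$, and reduce modulo $\mathcal W(\theta)$. On the left, the derivative takes values in the image of $\mathrm d\phi(\psi_k(\theta))$. This image has dimension $2d$ and contains the non-zero vector $\phi(\psi_k(\theta))\in\mathcal W(\theta)$. The reduced rank is therefore at most $2d-1$.

On the right, the derivatives of the coefficients disappear. The quotient $\mathcal T/\mathcal W$ is the direct sum of the $K$ spaces $\operatorname{im}\mathrm d\phi(\theta_i)/\mathbb R\phi(\theta_i)$, each of dimension $2d-1$. The reduced rank is therefore $(2d-1)\,\#\{i\in[K]:\mu_{ki}\ne0\}$.

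Each row of $(\mu_{ki})$ thus has at most one non-zero entry. By invertibility, each row and each column has exactly one. Summing Eq. (14) over $k$ and using $\Phi\circ\psi=\Phi$ shows that each column sums to $1$. Hence $(\mu_{ki})$ is a permutation matrix. By Lemma C.1, the heads of $\psi(\theta)$ are those of $\theta$ in some order, and the constants then agree too. This contradicts the choice of $\psi$. ∎

## D. Proofs of Theorems 4.1 and 4.2

All identities in this section are between functions on $\{0,1\}^d$. The degree of a function is that of its multilinear expansion. The proofs rest on the following lemma, established in Appendix E.

**Lemma D.1 (Cancellation).** *Let $k\ge1$. Let $B$ and $C$ be positive affine functions on the cube that are not $2k$-twins, and assume that $B$ depends on at least $4k+2$ variables. If $CP=BQ$ with $\deg P,\deg Q\le k$, then $\deg(P/B)\le k-1$.*

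**Proposition D.2 (Isolating a head).** *Let $\sum_{i=1}^mA_i/B_i=0$, where the $A_i$ are affine and the $B_i$ are positive and affine. Assume that $B_1$ depends on at least $4m-2$ variables. Let $I$ be the set of indices $i\ne1$ such that $B_i$ is a $(2m-2)$-twin of $B_1$. Then*
$$A_1\prod_{i\in I}B_i=B_1Q\qquad\text{with }\deg Q\le|I|. \tag{15}$$

*Proof.* Clearing denominators gives Eq. (15) with $\{2,\dots,m\}$ in place of $I$. Suppose that it holds for a set $I'\supsetneq I$, and pick $l\in I'\setminus I$. Apply Lemma D.1 with $k=|I'|\le m-1$, $B=B_1$, $C=B_l$ and $P=A_1\prod_{i\in I'\setminus\{l\}}B_i$. This gives Eq. (15) for $I'\setminus\{l\}$. We conclude by induction. ∎

**Proof of Theorem 4.1.** Write the difference of the two classifiers as $\sum_{i=1}^mA_i/B_i$, absorbing signs and the constant term into the numerators. This does not affect which ratios are constant.

After multiplication by $\prod_iB_i$, the difference has degree at most $m$. The coefficient of a monomial $\prod_{j\in S}y_j$ is an alternating sum of values at masks supported in $S$. All these coefficients vanish for $|S|\le m$, so the difference is zero on the whole cube.

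If a head with $\|\delta_i\|_0\ge4m-2$ has no twin, then Proposition D.2 with $I=\emptyset$ shows that its output is constant. This means that $a_i=0$. ∎

**Proof of Theorem 4.2.** Here $m\le2K$, and "twin" will mean $(2m-2)$-twin. If two heads of $\theta$ were twins, or had a common twin, their net attentions would be positively proportional outside at most $8K-4$ words. This is excluded by (H1).

By (H2), every $a_i$ is non-zero. Theorem 4.1 therefore gives each head of $\theta$ a twin in the other classifier, and no such twin is shared. So the other classifier has exactly $K$ heads. We can number them so that the only twin of $B_i$ is $B_i'$.

Fix $i$. Proposition D.2 gives $A_iB'_i=B_iQ$ with $Q$ affine. Since $A_i/B_i$ is not constant, Lemma D.1 with $k=1$ shows that $B_i$ and $B_i'$ are $2$-twins. Thus, for some $\lambda$, the function $S=B_i'-\lambda B_i$ depends on at most two variables.

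Suppose that $S\ne0$. Fix two variables so that $S$ becomes a constant $\sigma\ne0$. On this subcube,
$$\sigma A_i=B_i\,(Q-\lambda A_i).$$
The left side has no terms of degree two, and $B_i$ still depends on at least three variables. By Lemma E.1 below, the affine function $Q-\lambda A_i$ has zero linear part on the subcube. So $A_i/B_i$ is constant there, contrary to (H2). Hence $S=0$, and evaluating at $y=0$ gives $B'_i=B_i$.

The empty mask gives $c'=c$, so $\sum_i(A_i-A'_i)/B_i=0$. No two of these $K$ denominators are twins. By Proposition D.2, each term is constant. Each vanishes at $y=0$, so $A'_i=A_i$. ∎

## E. Technical results

Let $\mathcal E=\mathbb R[y_1,\dots,y_d]/(y_1^2,\dots,y_d^2)$, with homogeneous components $\mathcal E_e$ and $\mathcal E_{-1}=0$. This algebra governs top-degree terms on the cube. Indeed, let $B$ be affine with linear part $u$, and let $P$ have degree at most $e$, with degree-$e$ part $p$. Then the degree-$(e+1)$ part of $BP$ is the product $up$ computed in $\mathcal E$.

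Declare the monomials $y^S=\prod_{j\in S}y_j$ orthonormal. For $u=\sum_ju_jy_j$, let $\partial_u$ be the adjoint of multiplication by $u$. The operator $\partial_{y_j}$ commutes with multiplication by $y_l$ when $l\ne j$. Moreover,
$$\partial_{y_j}(y_j\,y^S)-y_j\,\partial_{y_j}y^S=\epsilon_j(S)\,y^S,$$
where $\epsilon_j(S)=-1$ if $j\in S$, and $\epsilon_j(S)=1$ otherwise. Hence, for $u,v\in\mathcal E_1$ and $p,q\in\mathcal E_e$,
$$\langle up,vq\rangle=\langle\partial_vp,\partial_uq\rangle+\sum_{|S|=e}p_Sq_S\sum_j\epsilon_j(S)u_jv_j . \tag{16}$$
Rescaling the variables by non-zero constants is a graded automorphism of $\mathcal E$. The first lemma is classical.

**Lemma E.1 (One linear form).** *If $\|u\|_0>2e$, then multiplication by $u$ is injective on $\mathcal E_e$.*

*Proof.* Rescale so that every $u_j$ is $0$ or $1$. Then Eq. (16) gives $\|up\|^2\ge(\|u\|_0-2e)\|p\|^2$. ∎

For two forms, the coefficients cannot all be made equal, but they can be spread evenly enough.

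**Lemma E.2 (Rescaling a plane).** *Let $k\ge1$, and let $u,v\in\mathcal E_1$ satisfy $\|u\|_0\ge4k+2$ and $\|v-\lambda u\|_0\ge2k+1$ for all $\lambda\in\mathbb R$. After a rescaling of the variables, every non-zero $w\in\operatorname{span}(u,v)$ satisfies $w_j^2<\|w\|^2/(2k)$ for all $j$.*

*Proof.* Put $n=2k+1$ and $z_j=(u_j,v_j)^\top\in\mathbb R^2$. At least $2n$ of the $z_j$ are non-zero, and at least $n$ lie outside any given line through the origin.

We can therefore select a set $I$ of $2n$ indices with $z_j\neq0$, such that at most $n$ of the selected vectors lie on any such line. Indeed, if some line contains $n$ non-zero vectors, we take $n$ on it and $n$ outside it, and otherwise any choice works. List the selected vectors line by line, and pair the $i$-th with the $(i+n)$-th. This splits $I$ into $n$ linearly independent pairs.

For $\tau\in\mathbb R^d$, set
$$M(\tau)=\sum_je^{\tau_j}z_jz_j^\top,\qquad g(\tau)=\log\det M(\tau)-\frac1n\sum_{j\in I}\tau_j .$$
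The Cauchy–Binet formula gives $\det M(\tau)\ge e^{\tau_j+\tau_l}\det(z_j,z_l)^2$ for each of our pairs. Averaging the logarithms of these $n$ inequalities shows that $g$ is bounded below.

For $\eta>0$, the function $g(\tau)+\eta\sqrt{1+\|\tau\|^2}$ thus has a minimizer, at which $\|\nabla g\|\le\eta$. Choose $\eta<1/(2k)-1/n$. At this minimizer, for every $j$,
$$e^{\tau_j}z_j^\top M^{-1}z_j\le\frac1n+\eta<\frac1{2k}.$$
Now multiply $y_j$ by $e^{\tau_j/2}$. A non-zero element of the plane has coefficients $w_j=e^{\tau_j/2}\langle\zeta,z_j\rangle$ for some $\zeta\ne0$, and $\|w\|^2=\zeta^\top M\zeta$. The Cauchy–Schwarz inequality gives $w_j^2\le e^{\tau_j}z_j^\top M^{-1}z_j\,\|w\|^2$. ∎

**Lemma E.3 (Two linear forms).** *Let $u,v,k$ be as in Lemma E.2, and let $0\le e\le k$. If $p,q\in\mathcal E_e$ satisfy $vp=uq$, then $p=ur$ and $q=vr$ for some $r\in\mathcal E_{e-1}$.*

*Proof.* Rescale as in Lemma E.2. The pairs $(ur,vr)$ are solutions. Subtracting one of them, we may assume that $(p,q)$ is orthogonal to all of them, which means that $\partial_up+\partial_vq=0$. We must show that $p=q=0$.

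For $|S|=e$, put $w^S=p_Sv-q_Su\in\mathcal E_1$. Applying Eq. (16) to each term of $\|vp-uq\|^2$ gives
$$0=\|\partial_vp\|^2+\|\partial_uq\|^2-2\langle\partial_up,\partial_vq\rangle+\sum_{|S|=e}\Big(\|w^S\|^2-2\sum_{j\in S}(w^S_j)^2\Big).$$
The third term equals $2\|\partial_up\|^2$, so the first three terms are non-negative. By Lemma E.2, each summand of the last sum is positive unless $w^S=0$. Hence every $w^S$ vanishes. Since $u$ and $v$ are linearly independent, $p=q=0$. ∎

**Proof of Lemma D.1.** Let $u$ and $v$ be the linear parts of $B$ and $C$.

*Case 1: $\|v-\lambda u\|_0\ge2k+1$ for all $\lambda\in\mathbb R$.* We prove by induction on $e\le k$ that $CP=BQ$ and $\deg P,\deg Q\le e$ imply $\deg(P/B)\le e-1$. Negative degree means that the function is zero, so the case $e=-1$ is trivial.

Let $p,q$ be the degree-$e$ parts of $P,Q$. Comparing terms of degree $e+1$ gives $vp=uq$ in $\mathcal E$. Take $r$ from Lemma E.3 and regard it as a function on the cube. The pair $(P-Br,\,Q-Cr)$ satisfies the same equation and has degree at most $e-1$. By induction, $P/B-r$ has degree at most $e-2$, which proves the claim.

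*Case 2: for some $\lambda$, the function $S=C-\lambda B$ depends only on a set $J$ of at most $2k$ variables.* If $S$ vanished at some mask, then fixing the variables of $J$ accordingly would make $C/B$ constant. Since $B$ and $C$ are not $2k$-twins, $S$ vanishes nowhere. Therefore
$$R:=\frac PB=\frac{Q-\lambda P}{S}.$$
As $1/S$ depends only on the variables in $J$, every monomial of $R$ contains at most $k$ variables outside $J$.

Suppose that $\deg R=e\ge k$, and let $r\ne0$ be the degree-$e$ part of $R$. Since $\deg(BR)\le k$, we have $ur=0$ in $\mathcal E$. Write $r=\sum_{I\subseteq J}y^Ir_I$, where each $r_I$ involves only variables outside $J$. Choose $I$ minimal for inclusion with $r_I\ne0$.

The coefficient of $y^I$ in $ur$ is $u'r_I$, where $u'=\sum_{j\notin J}u_jy_j$. So $u'r_I=0$. But $r_I$ is homogeneous of degree at most $k$, and $\|u'\|_0\ge2k+2$. This contradicts Lemma E.1. Hence $\deg R\le k-1$. ∎
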